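# SDP Duals of Polynomial Order without Duality Gaps for All Convex Polynomial Minimax Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Vicente-Pérez showed that a minimax program with SOS-convex polynomial data has a semidefinite dual with no duality gap. We remove the SOS-convexity assumption. Adding a polynomial vector field to their dual gives explicit semidefinite programs whose coefficients are affine in the data. For every feasible convex program of degree $d$, with $n$ variables, $r$ objectives and $m$ constraints, the gap is zero at order $O_d((r+m)n^2)$. No constraint qualification, compactness or nondegeneracy is assumed, and the order does not depend on the coefficients. For quartics the order is $O((r+m)n)$, and we prove that this dependence on $n$ is optimal. The main tool is a solution of Hilbert's 17th problem for convex polynomials with denominators of degree $O_d(n^2)$.

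## 1 Introduction

We study the problem
$$
(P)\qquad \inf_{x\in\mathbb R^n}\Big\{\max_{j\in\mathbb N_r}p_j(x)\ :\ g_i(x)\le 0,\ i\in\mathbb N_m\Big\},
$$
where $\mathbb N_r=\{1,\dots,r\}$, the $p_j$ and $g_i$ are convex polynomials, and the feasible set $\mathcal F$ is nonempty. Throughout, $d\ge4$ is an even upper bound for the degrees, and
$$
\Lambda:=n\quad\text{if } d=4,\qquad \Lambda:=n^2\quad\text{if } d\ge6 .
$$

Let $\Delta$ be the unit simplex in $\mathbb R^r$. Let $\Sigma^2$ be the cone of sums of squares, and $\Sigma^2_N$ its part of degree at most $N$. Jeyakumar and Vicente-Pérez [12, Theorem 3.2] proved that $\inf(P)$ equals the value of the semidefinite program (SDP)
$$
(D)\qquad \sup\Big\{\mu:\ \sum_j\delta_jp_j+\sum_i\lambda_ig_i-\mu\in\Sigma^2_d,\ \ \delta\in\Delta,\ \lambda\in\mathbb R^m_+\Big\}
$$
when the data are *SOS-convex*, that is, when their Hessians have the form $H(x)H(x)^T$ with $H$ polynomial. Convexity alone does not suffice, because some convex forms are not sums of squares [4].

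For convex data, Lasserre's hierarchy converges finitely under Slater, Archimedean and Hessian nondegeneracy assumptions [13, 14]. However, de Klerk and Laurent [13] showed that the dimension and the degrees do not bound the required order. The recent bound of Đurašinović and Lasserre [9] assumes SOS-convex constraints and depends on the degree of a certificate for the Hessian.

Relaxations strengthened by gradient, KKT or Fritz John equations [8, 16, 17, 18] are exact for many nonconvex problems as well. The explicit orders in [16] rest on the general effective Positivstellensatz [15], whose bounds are towers of exponentials.

It is therefore natural to ask whether convexity alone yields an exact SDP dual of small, predictable order. We obtain the following answers.

**I.** Every positive convex polynomial becomes a sum of squares after multiplication by an element of $1+\Sigma^2$ of degree $O_d(\Lambda)$. This extends the representation theorem of [12] to arbitrary convex data (Theorem 2.5 and Corollary 2.6).

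**II.** We define SDP duals $(D_N)$ with $\sup(D)\le\sup(D_N)\le\inf(P)$ for all even $N\ge0$. Our main result, Theorem 3.3, is that
$$
\inf(P)=\sup(D_N)\qquad\text{whenever } N\ge c_d\,(r+m)\Lambda ,
$$
where $c_d$ depends only on $d$. For SOS-convex data, $N=0$ already suffices by [12].

**III.** Some unconstrained convex quartics require $N=\Omega(n)$ (Theorem 4.2). For quartics with $r+m$ bounded, the worst-case order is thus $\Theta(n)$.

The SDP in II has size singly exponential in $n$, up to a logarithmic factor in the exponent. Its size is polynomial in $r+m$ for fixed $n$ and $d$. We do not compute $c_d$ or claim dual attainment, and for $d\ge6$ the optimal order between $n$ and $n^2$ remains open. Statement III concerns these duals rather than computational complexity: convex polynomials can be approximately minimized over polyhedra in polynomial time [23].

Section 2 proves the representation results and Section 3 the duality theorem. Section 4 treats robust programs and the lower bound. The Appendix records the size of the SDP.

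## 2 Representations of Non-negativity for Convex Polynomials

Put $E=\{2,4,\dots,d\}$. Let $\mathcal K$ be the set of convex polynomials $f$ of degree at most $d$ with $f\ge f(0)=0$. The homogeneous part of $f$ of degree $k$ is $f_{[k]}$. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, and on $\kappa$ where that parameter occurs.

We use the following known results.

* **(F1)** If $\inf(P)$ is finite, it is attained ([2], [12, Remark 3.1]). Moreover, for each $\varepsilon>0$ there are $\delta\in\Delta$ and $\lambda\ge0$ with $\sum\delta_jp_j+\sum\lambda_ig_i>\inf(P)-\varepsilon$ on $\mathbb R^n$ [12, Theorem 2.4].
* **(F2)** (John [11].) For a seminorm $\nu$ on $\mathbb R^n$ there is an $n\times n$ matrix $A$ with $|Ax|\le\nu(x)\le\sqrt n\,|Ax|$. It can be chosen so that the orthogonal projector onto its range is $\sum_ic_i(Au_i)(Au_i)^T$, with $\nu(u_i)=1$, $c_i>0$ and $\sum c_i\le n$.
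* **(F3)** (Krivine–Stengle [5, Theorem 4.4.2].) If a finite polynomial system $a_i\ge0$, $b_j=0$ has no real solution, then, modulo the ideal of the $b_j$, the constant $-1$ is a sum of products of squares and the $a_i$.

We also need an elementary observation.

* **(F4)** If a convex polynomial $q$ is bounded above on a ray with direction $w$, then $\partial_wq$ is a nonpositive constant.

Indeed, $q$ is nonincreasing on every line with direction $w$ [21, Theorem 8.6], and hence affine on it. Thus $w^T\nabla^2q\,w\equiv0$, and so $\nabla^2q\,w\equiv0$. In particular, if $q$ is constant on one line, it is constant on all parallel lines.

The bound for $f_{[2]}$ in the next lemma appears in [1].

**Lemma 2.1.** *For $f\in\mathcal K$,*
$$
f(x)\asymp\sum_{k=2}^d|f_{[k]}(x)|\asymp\sum_{k\in E}|f_{[k]}(x)|\asymp\langle x,\nabla f(x)\rangle-f(x).
$$
*Consequently $f(x\pm y)\lesssim f(x)+f(y)$. The zeros of $f$ form a subspace, and $f$ is invariant under translation by that subspace.*

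*Proof.* The polynomial $u(s)=f(sx)$ has $u''\ge0$ and $u(0)=u'(0)=0$. Therefore
$$
f(x)=\int_0^1(1-s)|u''(s)|\,ds,\qquad \langle x,\nabla f(x)\rangle-f(x)=\int_0^1s|u''(s)|\,ds .
$$
Both integrals are norms on the span of $s^2,\dots,s^d$, so both are comparable to $\sum_k|f_{[k]}(x)|$. Also $f(x)\le f(x)+f(-x)=2\sum_{k\in E}f_{[k]}(x)$. The remaining statements follow from these estimates, convexity and (F4). ∎

The next lemma describes $f$ at all scales at once. Its seminorms are modelled on the $J$-method of real interpolation [6].

**Lemma 2.2.** *For each $f\in\mathcal K$ there are seminorms $\nu_k$, $k\in E$, with $f\asymp\sum_{k\in E}\nu_k^k$.*

*Proof.* For $i\in\mathbb Z$, let $\|\cdot\|_i$ be the gauge of the symmetric convex set $\{x:f(x)+f(-x)\le2^i\}$. Lemma 2.1 gives
$$
\|x\|_i\asymp\max_{j\in E}\,2^{-i/j}|f_{[j]}(x)|^{1/j}. \tag{1}
$$
By polarization, for $j\in E$,
$$
|f_{[j]}(x)-f_{[j]}(y)|\lesssim2^i(\|x\|_i+\|y\|_i)^{j-1}\|x-y\|_i. \tag{2}
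$$
Define
$$
\nu_k(x)=\inf\Big\{\sum_i2^{i/k}\|z_i\|_i:\ x=\sum_iz_i\ \text{(a finite sum)}\Big\}.
$$
If $f(x)=0$, then $\nu_k(x)=0$. Otherwise a single term with $2^i\asymp f(x)$ shows that $\nu_k(x)^k\lesssim f(x)$.

Multiplying $f$ by a power of $2$ multiplies every $\nu_k^k$ by the same factor. For the converse inequality it therefore suffices to prove $\|x\|_0\lesssim1$ when all $\nu_k(x)<1$.

Write $x=\sum_iz_i^k$ with $\sum_i2^{i/k}\|z^k_i\|_i<1$, and put $u_k=\sum_{i<0}z_i^k$. By (1), $\|z\|_0\lesssim2^{i/d}\|z\|_i$ for $i\le0$, and $\|z\|_0\lesssim2^{i/2}\|z\|_i$ for $i\ge0$. Hence $\|u_d\|_0\lesssim1$ and $\|x-u_2\|_0\lesssim1$. It remains to bound $\|u_k-u_l\|_0$ for $l=k+2\le d$.

Put
$$
w_i=\min(2^{i/k},2^{i/l}),\qquad |\cdot|_i=w_i\|\cdot\|_i,\qquad z_i=z_i^k-z_i^l,\qquad X_i=\sum_{h<i}z_h .
$$
Then $\sum_i|z_i|_i\le2$, only finitely many $X_i$ are nonzero, and $X_0=u_k-u_l$. Let $a=\max_i|X_i|_i$ be attained at $i_0$, and write $X=X_{i_0}$. We show that $a\lesssim1$.

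Fix a positive integer $R$, to be chosen in terms of $d$. Since $|\cdot|_i\asymp|\cdot|_{i+1}$, there is $C_R$, depending only on $R$ and $d$, with
$$
|X|_i\le a+C_R\qquad(|i-i_0|\le R). \tag{3}
$$
We have $2^hw_h^{-k}\le2^R$ for $h\le R$, and $2^hw_h^{-l}\le2^R$ for $h\ge-R$. Summing (2) along the sequence $(X_h)$, from the left and from the right respectively, gives
$$
|f_{[k]}(X_i)|\lesssim2^Ra^{k-1}\quad(i\le R),\qquad |f_{[l]}(X_i)|\lesssim2^Ra^{l-1}\quad(i\ge-R). \tag{4}
$$
By (1), there is $j\in E$ such that, with $\theta_i=w_i2^{-i/j}$,
$$
a\lesssim\theta_{i_0}|f_{[j]}(X)|^{1/j},\qquad\text{and hence}\qquad |X|_i\gtrsim a\,\theta_i/\theta_{i_0}\quad\text{for all } i .
$$

Suppose that $j=k$ and $i_0\le R$, or that $j=l$ and $i_0\ge-R$. Then $\theta_{i_0}\le1$, and (4) gives $a\lesssim2^R$.

In every other case, take $i=i_0-R$ if $j\le k$, and $i=i_0+R$ if $j\ge l$. Then $\theta_i/\theta_{i_0}\ge2^{R/d^2}$, so (3) gives $2^{R/d^2}a\lesssim a+C_R$. For $R$ large enough this forces $a\le C_R$. ∎

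**Corollary 2.3.** *Let $f\in\mathcal K$ vanish only at $0$. After a linear change of variables, there are seminorms $\nu_k$ and matrices $A_k$, $k\in E$, such that*
$$
f\asymp\sum_k\nu_k^k,\qquad |A_kx|\le\nu_k(x)\le\sqrt n\,|A_kx|,\qquad\sum_kA_k^TA_k=I,
$$
*and $\mathbb E\,\nu_k(X)^k\lesssim\Lambda^{k/2}$ for every centred Gaussian vector $X$ with $\operatorname{Cov}(A_kX)\preceq I$. In these coordinates,*
$$
|x|^2\lesssim1+f(x),\qquad f(x)\lesssim\sum_{k\in E}(\sqrt n\,|x|)^k. \tag{5}
$$

*Proof.* For $d\ge6$, take the seminorms of Lemma 2.2. For $d=4$, take $\nu_k=f_{[k]}^{1/k}$ and use Lemma 2.1. These are seminorms because $f_{[2]}$ and $f_{[4]}$ are limits of $s^{-k}f(sx)$, and so are nonnegative convex forms.

Choose $A_k$ by (F2). The matrix $\sum A_k^TA_k$ is positive definite, and a change of variables makes it $I$. The estimates (5) follow.

For $d\ge6$ we have $\mathbb E\,\nu_k(X)^k\le n^{k/2}\,\mathbb E|A_kX|^k\lesssim n^k$.

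For $d=4$, put $Y=\sum_i\sqrt{c_i}\,\gamma_iu_i$, with $c_i,u_i$ from (F2) and independent standard Gaussians $\gamma_i$. Then $\operatorname{Cov}(A_kX)\preceq\operatorname{Cov}(A_kY)$, and $f_{[k]}(x)$ is a convex function of $A_kx$. Jensen's inequality, Wick's formula and polarization give
$$
\mathbb Ef_{[k]}(X)\le\mathbb Ef_{[k]}(Y)\lesssim\Big(\sum_ic_i\Big)^{k/2}\le n^{k/2}.\qquad∎
$$

The following identity underlies Reznick's theorem on uniform denominators [20]. We write $\mathcal L$ for the Laplacian.

**Lemma 2.4.** *Fix the number of variables and an integer $M\ge d$. There are constants $c>0$, $c_0=1$ and $0<c_j\le(2M)^{-j}$ such that every form $\Psi$ of degree $2d$ satisfies*
$$
|u|^{2M-2d}\Psi(u)=c\int_{|\zeta|=1}\langle u,\zeta\rangle^{2M}\Psi^\sharp(\zeta)\,d\zeta,\qquad\Psi^\sharp=\sum_{j=0}^d\frac{(-1)^jc_j}{2^jj!}\mathcal L^j\Psi .
$$

*Proof.* For a standard Gaussian vector $\gamma$, integration by parts gives
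$$
\mathbb E\big[\langle u,\gamma\rangle^{2M}(e^{-\mathcal L/2}\Psi)(\gamma)\big]=\frac{(2M)!}{(2M-2d)!}\,\Psi(u)\,\mathbb E\langle u,\gamma\rangle^{2M-2d}.
$$
In polar coordinates this is the stated identity, with $c_j=\mathbb E|\gamma|^{2M+2d-2j}/\mathbb E|\gamma|^{2M+2d}$. The bound on $c_j$ follows from $\mathbb E|\gamma|^{b+2}\ge b\,\mathbb E|\gamma|^b$. ∎

Reznick's theorem needs a positive definite form, and its degree bound depends on the conditioning of that form. We obtain good conditioning by adjoining a variable that measures the scale of $x$. We then eliminate that variable, in the spirit of the Artin–Schreier argument and its effective versions [15].

**Theorem 2.5 (Denominators for convex polynomials).** *Let $f\in\mathcal K$, and let $F$ be a polynomial of degree at most $d$ with $\kappa^{-1}(1+f)\le F\le\kappa(1+f)$. Then there is $\sigma\in1+\Sigma^2$ with*
$$
\sigma F\in\Sigma^2,\qquad\deg\sigma\lesssim\Lambda,\qquad\sigma\le(2+f)^\Gamma\ \text{ on }\mathbb R^n,
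$$
*where $\Gamma$ depends only on $n,d,\kappa$.*

*Proof.* The polynomial $F$ is bounded, hence constant, on lines parallel to the zero subspace of $f$. We factor out that subspace; if no variables remain, take $\sigma=1$. Use the coordinates of Corollary 2.3. After multiplying $F$ by $2\kappa$, we may assume $F-1\asymp1+f$.

In this proof, *bounded* means bounded in terms of $n,d,\kappa$. The entries of the $A_k$ are bounded. By (5), so are the coefficients of $F$.

*Step 1: a well-conditioned family.* Let $U$ be a new variable, $T=1+U^2$ and $\ell=d!$. Stack the matrices $T^{-\ell/k}A_k$, $k\in E$, into an $(nd/2)\times n$ matrix $A$. Put
$$
S=T^\ell A^TA=\sum_kT^{\ell-2\ell/k}A_k^TA_k,\qquad J=\det S,\qquad B=(A^TA)^{-1}A^T,\qquad\Pi=AB .
$$
For real $U$ we have $S\succeq I$, $J\ge1$ and $BA=I$, and $\Pi$ is an orthogonal projector. The matrices $JB$ and $T^\ell J\Pi$ are polynomial in $U$.

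For $y\in\mathbb R^{nd/2}$, let $\rho_k(y)=T^{-\ell/k}\nu_k(By)$. The $k$-th block of $\Pi y$ is $T^{-\ell/k}A_kBy$. So Corollary 2.3 gives, for a standard Gaussian $\gamma$,
$$
|(\Pi y)_k|\le\rho_k(y)\le\sqrt n\,|y|,\qquad\mathbb E\rho_k(\gamma)^k\lesssim\Lambda^{k/2}. \tag{6}
$$
Define
$$
\psi(y,U)=T^{-\ell}\big(F(By)-1\big)+\big(1-T^{-1}-|\Pi y|^2\big)^d+|y-\Pi y|^{2d}.
$$
The first term is comparable to $T^{-\ell}+\sum_k\rho_k(y)^k$. At least one of the inequalities
$$
T\le4,\qquad|\Pi y|^2\ge\tfrac14,\qquad1-T^{-1}-|\Pi y|^2\ge\tfrac12
$$
holds, so $\psi\gtrsim1$. The last two terms of $\psi$ give $1+\psi\gtrsim|y|^{2d}$. Thus, uniformly in $U$,
$$
\psi\asymp1+|y|^{2d}+\sum_k\rho_k(y)^k .
$$
Its homogenization $\Psi(u)=y_0^{2d}\psi(y/y_0,U)$, where $u=(y_0,y)$, satisfies
$$
\Psi(u)\asymp|u|^{2d}+\sum_ky_0^{2d-k}\rho_k(y)^k. \tag{7}
$$

*Step 2: a sum of squares in $(y,U)$.* Let $|u|=1$ and $0\le s\le\Lambda^{-1/2}$. By (6), (7) and $\Lambda\ge n$,
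$$
0\le\mathbb E\Psi(u+s\gamma)\lesssim1+\sum_k\big(y_0^{2d-k}+n^{-(2d-k)/2}\big)\big(\rho_k(y)^k+1\big)\lesssim\Psi(u).
$$
The last step uses $\rho_k(y)^k\le n^{k/2}$ and $k\le d$.

The expectation equals $\sum_{j\le d}s^{2j}\mathcal L^j\Psi(u)/(2^jj!)$. Equivalence of norms on univariate polynomials of degree at most $2d$ therefore yields
$$
|\mathcal L^j\Psi(u)|\lesssim\Lambda^j\Psi(u).
$$
Choose $M\asymp\Lambda$, with $M\ge d$, so that $|\mathcal L^j\Psi|\le(2M)^j\Psi$ on the unit sphere for all $j$ and $U$. Then $\Psi^\sharp\ge(2-\sqrt e)\Psi\ge0$ there.

The polynomial $Z=(T^\ell J)^{2d}$ clears the denominators of $\psi$. For each unit vector $\zeta$, the function $Z\Psi^\sharp(\zeta)$ is a nonnegative polynomial in $U$ of degree $O(n)$, hence a sum of squares. Sums of squares from a fixed finite-dimensional space of polynomials form a closed convex cone. By Lemma 2.4,
$$
Z\,(1+|y|^2)^{M-d}\,\psi(y,U)
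$$
is therefore a sum of squares of polynomials in $(y,U)$, each of degree at most $M$ in $y$.

*Step 3: substitution.* Put $y=Ax$, so that $By=x$ and $\Pi y=y$. Then $\psi=T^{-\ell}(F-1)+T^{-\ell d}h^d$, where
$$
h(x,U)=T^\ell-T^{\ell-1}-\sum_kT^{\ell-2\ell/k}|A_kx|^2 .
$$
Multiplication by $T^{2\ell M}$ clears the denominators inside the squares. It shows that
$$
W\big(T^{\ell(d-1)}(F-1)+h^d\big),\qquad W:=Z\,T^{\ell M}(T^\ell+x^TSx)^{M-d},
$$
is a sum of squares in $\mathbb R[x,U]$.

Each of $T$, $J$ and $T^\ell+x^TSx$ is $1$ plus a sum of squares. Hence so is $s_1:=WT^{\ell(d-1)}$. We obtain
$$
1+s_0-Fs_1\equiv0\pmod h, \tag{8}
$$
where $s_0,s_1$ are sums of squares of degree $O(\Lambda)$ with bounded coefficients.

*Step 4: elimination of $U$.* The polynomial $h$ is monic of degree $2\ell$ in $U$, and quadratic in $x$. Reduce modulo $h$ the polynomials whose squares make up $s_0$ and $s_1$. With $v=(1,U,\dots,U^{2\ell-1})^T$, this gives
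$$
s_i\equiv v^TH_i(x)H_i(x)^Tv\pmod h,\qquad i=0,1,
$$
where the entries of $H_i$ have degree $O(\Lambda)$. The sum of the squares of all their coefficients is bounded. This holds before reduction, as one sees by integrating $s_i$ over a unit cube, and reduction is a linear map of bounded norm.

Let $G=H_0H_0^T-FH_1H_1^T$. By (8), $h$ divides $1+v^TGv$. By the Cauchy–Binet formula, each principal minor of $G$ has the form $a-Fb$, where $a,b\in\Sigma^2$ have degree $O(\Lambda)$ and bounded coefficients.

Now take as indeterminates the entries of a symmetric $2\ell\times2\ell$ matrix $\mathbf G$ and scalars $\mathbf q_k$, $k\in E$. Let $\mathbf h$ be $h$ with $|A_kx|^2$ replaced by $\mathbf q_k$. Consider the following system:

* all principal minors of $\mathbf G$, and all $\mathbf q_k$, are nonnegative;
* all coefficients of the remainder of $1+v^T\mathbf Gv$ on division by $\mathbf h$ vanish.

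It has no real solution. Indeed, $\mathbf h$ is monic and nonpositive at $U=0$, so it has a real root, and at that root $1+v^T\mathbf Gv\ge1$.

The system depends only on $d$. Fix one identity for it given by (F3), and substitute $\mathbf G=G(x)$ and $\mathbf q_k=|A_kx|^2$. The ideal terms vanish, and $\Sigma^2-F\Sigma^2$ is closed under sums and products. Hence
$$
-1=\sigma_0-F\sigma_1
$$
with $\sigma_0,\sigma_1\in\Sigma^2$ of degree $O(\Lambda)$ and with bounded coefficients.

Take $\sigma=1+\sigma_0$. Then $\sigma F=\sigma_1F^2\in\Sigma^2$, and the pointwise bound follows from (5). ∎

**Corollary 2.6 (Convexity and representation of non-negativity).** *The inequality $\max_jp_j\ge0$ holds on $\mathcal F$ if and only if, for every $\varepsilon>0$, there are $\delta\in\Delta$, $\lambda\ge0$ and $\sigma\in1+\Sigma^2$ of degree $O(\Lambda)$ with*
$$
\sigma\Big(\sum_j\delta_jp_j+\sum_i\lambda_ig_i+\varepsilon\Big)\in\Sigma^2 .
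$$

*Proof.* Sufficiency follows by evaluation on $\mathcal F$. For necessity, (F1) lets us make the polynomial in parentheses positive, and shows that it attains its minimum. After translation and scaling it equals $1+f$ with $f\in\mathcal K$. Apply Theorem 2.5. ∎

In particular, every nonnegative convex polynomial $p$ has a nonzero $\sigma\in\Sigma^2$ of degree $O(\Lambda)$ with $\sigma p\in\Sigma^2$. To see this, normalize the multipliers of $p+\varepsilon$ and take a convergent subsequence as $\varepsilon\to0$.

To obtain an SDP we must also be able to cancel a denominator. The next proof adapts an argument of Berr and Wörmann [3].

**Lemma 2.7.** *Let $f\in\mathcal K$, let $\tau\in1+\Sigma^2$ have degree at most $K$, and let $b$ be a polynomial of degree at most $d$. Suppose that $\tau\le\Gamma'$ and $|b|\le1$ on $\{f\le1\}$. Then*
$$
C+b=s_0+s_1\tau(1-f)
$$
*with $s_0,s_1\in\Sigma^2$ of degree $O(K+\Lambda)$, where $C>0$ depends only on $n,d,K,\Gamma'$.*

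*Proof.* The set $\{f\le1\}$ has interior points and is invariant under the zero subspace of $f$. The polynomials $\tau$ and $b$ are bounded on it, so they are invariant too. Factor out that subspace and use the coordinates of Corollary 2.3.

By (5), $\{f\le1\}$ contains a ball about $0$ of radius $\asymp n^{-1/2}$. The coefficients of $\tau$ and $b$ are therefore bounded in terms of $n,d,K,\Gamma'$. The constants $C_i$ below depend only on these parameters.

By (5), there is $c>0$, depending only on $d$, with $F:=1+f-c|x|^2\ge(1+f)/2$. Take $\sigma$ from Theorem 2.5, and put $\rho=\sigma\tau$ and $\omega=1+|x|^2$. Write $a\trianglelefteq a'$ when $a'-a\in\Sigma^2+\tau(1-f)\Sigma^2$. This relation is preserved under multiplication by sums of squares.

The identity
$$
\rho\,(2-c|x|^2)=\tau\,\sigma F+\sigma\,\tau(1-f)
$$
gives $\rho\omega\trianglelefteq C_1\rho$. Iterating, $\rho\omega^j\trianglelefteq C_1^j\rho$.

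Take $2j=\max(d,\deg\rho)$. The polynomial $\omega^j$ has a positive definite Gram matrix, so it is interior to $\Sigma^2_{2j}$. Hence $C_2\omega^j-\rho$ and $C_2\omega^j+b$ lie in $\Sigma^2$ for some $C_2$. With $C_3=C_2C_1^j$ we get
$$
\rho^2\trianglelefteq C_2\rho\omega^j\trianglelefteq C_3\rho .
$$
Since $C_3(C_3-\rho)=(C_3-\rho)^2+(C_3\rho-\rho^2)$, it follows that $\rho\trianglelefteq C_3$. Finally, $\rho\in1+\Sigma^2$ gives
$$
-b\trianglelefteq C_2\omega^j\trianglelefteq C_2\rho\omega^j\trianglelefteq C_3\rho\trianglelefteq C_3^2 .
$$
All the polynomials used have degree $O(K+\Lambda)$. ∎

## 3 Duality for Minimax Programs with Convex Polynomials

For even $N\ge0$, put
$$
Q_N=\Sigma^2_{N+d}-\sum_{i\in\mathbb N_m}g_i\Sigma^2_N,\qquad Q_N^j=Q_N+\sum_{k\in\mathbb N_r}(p_j-p_k)\Sigma^2_N .
$$
Write $L=\sum_j\delta_jp_j+\sum_i\lambda_ig_i$. The dual of order $N$ is
$$
\begin{array}{lll}
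(D_N)\quad\sup&\mu\\[2pt]
\qquad\quad\ \text{s.t.}&p_j-\mu+\langle\varphi,\nabla p_j\rangle\in Q^j_N,\quad j\in\mathbb N_r,&\text{(a)}\\[2pt]
&\langle\varphi,\nabla g_i\rangle\in Q_N+g_i\Sigma_N^2,\quad i\in\mathbb N_m,&\text{(b)}\\[4pt]
&\begin{pmatrix}\beta&\nabla L(0)^T\\ \nabla L(0)&\int_{[0,1]^n}\nabla^2L(x)\,dx\end{pmatrix}\succeq0,&\text{(c)}\\[10pt]
&\varphi\in\mathbb R[x]^n,\ \deg\varphi\le N,\ \ \delta\in\Delta,\ \lambda\in\mathbb R^m_+,\ \ \mu,\beta\in\mathbb R .
\end{array}
$$

When $r=1$ and $m=0$, condition (a) is the gradient relaxation of Nie, Demmel and Sturmfels [18]. Condition (b) makes $\mathcal F$ invariant under the flow of $-\varphi$, as barrier certificates do in control theory [19]. This invariance replaces a constraint qualification. Condition (c) is independent of (a) and (b), and serves only to detect unboundedness.

**Lemma 3.1 (Weak duality).** *Condition (c) can be satisfied if and only if $\inf(P)>-\infty$. Moreover,*
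$$
\sup(D)\le\sup(D_N)\le\sup(D_{N+2})\le\inf(P).
$$

*Proof.* Write $L=L(0)+\langle\nabla L(0),x\rangle+f$ with $f\in\mathcal K$. The kernel of the integrated Hessian is $\{w:\nabla^2L\,w\equiv0\}$, which is the zero subspace of $f$. By (5), $f$ grows at least quadratically at infinity on a complement of that subspace. Thus $L$ is bounded below exactly when $\nabla L(0)$ is orthogonal to the kernel, that is, when (c) holds for some $\beta$. The first assertion now follows from (F1) and the inequality $L\le\max_jp_j$ on $\mathcal F$.

A feasible point of $(D)$ satisfies (a) and (b) with $\varphi=0$, because $p_j-L\in Q_0^j$. It also satisfies (c) for some $\beta$. Monotonicity in $N$ is clear.

Now take a feasible point of $(D_N)$. By (c) and (F1), $(P)$ has a minimizer $x^*$. Solve $x'(s)=-\varphi(x(s))$, $x(0)=x^*$, on a short interval $[0,s_*]$. Put $u_i(s)=g_i(x(s))$ and $V=\sum_i\max(u_i,0)^2$. By (b),
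$$
u_i'\le\sum_ka_{ik}u_k-b_iu_i
$$
with continuous nonnegative functions $a_{ik}$ and $b_i$. Hence $V'\le CV$ for some $C$. As $V(0)=0$, Gronwall's inequality gives $x(s)\in\mathcal F$.

If $\mu>\inf(P)$, then (a) gives $\langle\varphi,\nabla p_j\rangle(x^*)>0$ for every $j$ attaining the maximum at $x^*$. So $\max_jp_j(x(s))<\inf(P)$ for small $s>0$, a contradiction. ∎

The next lemma handles the failure of the Slater condition. Let $I_0$ be the set of indices $i$ with $g_i\equiv0$ on $\mathcal F$. Averaging feasible points gives $\bar x\in\mathcal F$ with $g_i(\bar x)<0$ for all $i\notin I_0$. Write $\operatorname{aff}\mathcal F=\bar x+\mathcal V$, and let $y=y(x)$ be the orthogonal projection of $x-\bar x$ onto $\mathcal V^\perp$.

**Lemma 3.2.** *There is $N\lesssim\Lambda$ such that $\eta-|y|^d\in Q_N$ for every $\eta>0$.*

*Proof.* We may assume $\mathcal V^\perp\ne\{0\}$. For $i\in I_0$, the polynomial $g_i$ vanishes on $\operatorname{aff}\mathcal F$, so by (F4) it depends only on $y$. Put
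$$
\mathcal C_\theta=\{y\in\mathcal V^\perp:\ g_i\le\theta\text{ for all }i\in I_0\}.
$$
If $y\in\mathcal C_0$, then $\bar x+sy\in\mathcal F$ for small $s>0$, so $y=0$. Thus $I_0\neq\emptyset$, and by (F4) the sets $\mathcal C_\theta$ are compact. They shrink to $\{0\}$ as $\theta\downarrow0$.

For $\theta>0$, let $y_\theta$ maximize $\prod_{i\in I_0}(\theta-g_i)$ on $\mathcal C_\theta$. All the factors are positive at $y_\theta$. With $h=y-y_\theta$, write
$$
q_i:=\frac{g_i-\theta}{\theta-g_i(y_\theta)}=-1+\langle a_i,h\rangle+f_i(h),\qquad f_i\in\mathcal K,\quad i\in I_0 .
$$
Then $-q_i\in Q_0$, and stationarity gives $\sum_ia_i=0$. Below, $Q$ denotes $Q_N$ for a sufficiently large $N\lesssim\Lambda$, and the constants $C_1,\dots,C_4$ are positive and independent of $\theta$.

For $f=|I_0|^{-1}\sum_if_i$ we have $1-f\in Q_0$. Lemma 2.7, with $\tau=1$ and $b=f_i/|I_0|$, gives $C_1+f_i\in Q$. Adding $-q_i$ gives $C_1+1-\langle a_i,h\rangle\in Q$. Since $\sum a_i=0$, it follows that $C_2\pm\langle a_i,h\rangle\in Q$.

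The identity $2C(C^2-a^2)=(C+a)^2(C-a)+(C-a)^2(C+a)$ now gives $C_2^2-\langle a_i,h\rangle^2\in Q$. Therefore, for some $C_3\ge1$,
$$
C_3-\tilde f\in Q,\qquad\tilde f:=\sum_i\big(f_i+\langle a_i,h\rangle^2\big)\in\mathcal K .
$$

If $\tilde f(h)\le\frac14$, then all $q_i<0$. By convexity, $\{\tilde f\le C_3\}\subset4C_3(\mathcal C_\theta-y_\theta)$. Hence the positive number
$$
\beta_\theta=\max\{|y_\theta+h|^d:\ \tilde f(h)\le C_3\}
$$
tends to $0$ with $\theta$. Apply Lemma 2.7 to $\tilde f/C_3$, with $\tau=1$ and $b=-|y|^d/\beta_\theta$. It gives $C_4\beta_\theta-|y|^d\in Q$. Take $\theta$ small. ∎

**Theorem 3.3 (Zero duality gap).** *There is a constant $c_d$, depending only on $d$, with the following property. If $p_j$, $j\in\mathbb N_r$, and $g_i$, $i\in\mathbb N_m$, are convex polynomials on $\mathbb R^n$ of degree at most $d$, and $\mathcal F\ne\emptyset$, then*
$$
\inf(P)=\sup(D_N)\qquad\text{for every even }N\ge c_d\,(r+m)\Lambda .
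$$

*Proof.* By Lemma 3.1, we may assume that $\mu^*=\inf(P)$ is finite. It then suffices to satisfy (a) and (b), at order $O((r+m)\Lambda)$, with $\mu$ arbitrarily close to $\mu^*$.

*Step 1: recession directions.* Call $w$ a recession direction if $\partial_wq$ is a nonpositive constant for every $q$ among the $p_j$ and $g_i$. Suppose that some of these constants are negative, and delete the corresponding polynomials. Some $p_j$ remains, since $\mu^*$ is finite. Moving far along $w$ shows that the reduced problem still has value $\mu^*$.

Let $(\varphi,\mu)$ satisfy (a) and (b) for the reduced problem at order $N$. Replace $\varphi$ by
$$
\varphi-C(1+|x|^2)^{(N+d)/2}\,w .
$$
The expressions in (a) and (b) are unchanged for the retained polynomials. For the deleted ones they are sums of squares when $C$ is large, because $(1+|x|^2)^{(N+d)/2}$ is interior to $\Sigma^2_{N+d}$. So (a) and (b) hold for the original problem at order $N+d$.

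There are at most $r+m$ such reductions, and together they add $O(r+m)$ to the order. Afterwards all the data are constant along every recession direction, and we factor out these directions. We may thus assume that $0$ is the only recession direction. The notation $I_0,\mathcal V,y$ now refers to this reduced problem.

*Step 2: a central point.* Fix $\varepsilon>0$. On its natural domain in $\operatorname{aff}\mathcal F\times\mathbb R$, which is nonempty, consider the closed convex function
$$
t-\varepsilon\sum_j\log\big(t-p_j(x)\big)-\varepsilon\sum_{i\notin I_0}\log\big(-g_i(x)\big).
$$
Suppose that a sublevel set contains a ray with direction $(w,t_1)$. Along the ray, the convex polynomials $p_j-t$ and $g_i$ are bounded above, hence affine. The logarithms grow at most logarithmically, so $t_1\le0$. By (F4), $w$ is then a recession direction. So $w=0$, and $t>p_j$ forces $t_1=0$.

The function therefore has a minimizer. After a translation we write it as $(0,t)$. Then $t>\mu^*$, and $x=y+z$ with $z$ the orthogonal projection of $x$ onto $\mathcal V$.

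Put $\delta_j=\varepsilon/(t-p_j(0))$. Put $\lambda_i=-\varepsilon/g_i(0)$ for $i\notin I_0$, and $\lambda_i=0$ for $i\in I_0$. Stationarity gives $\delta\in\Delta$ and $\nabla L(0)\in\mathcal V^\perp$.

Let $q$ range over the $k:=r+m-|I_0|$ polynomials $\delta_j(p_j-t)/\varepsilon$ and $\lambda_ig_i/\varepsilon$, $i\notin I_0$. Then
$$
q=-1+\langle a_q,x\rangle+f_q,\qquad\frac{L-t}{\varepsilon}=-k+\langle a,y\rangle+\sum_qf_q, \tag{9}
$$
with $f_q\in\mathcal K$ and $a=\sum_qa_q\in\mathcal V^\perp$.

*Step 3: a common denominator.* Let $Y=R|y|^d$, with $R>0$ to be chosen, and define
$$
\begin{aligned}
F_q&:=\langle z,\nabla q\rangle-q-\tfrac12+Y\\
&\phantom{:}=\tfrac12+\big(\langle x,\nabla f_q\rangle-f_q\big)+Y-\langle a_q,y\rangle-\langle y,\nabla f_q\rangle .
\end{aligned}
$$
For $\vartheta>0$, convexity and Lemma 2.1 give
$$
|\langle y,\nabla f_q(x)\rangle|\le\vartheta\max_\pm f_q(x\pm y/\vartheta)\le c\,\vartheta f_q(x)+c\,\vartheta f_q(y/\vartheta),
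$$
where $c$ depends only on $d$. By Lemma 2.1, we can choose $\vartheta$, depending only on $d$, so that $c\vartheta f_q\le\frac12(\langle x,\nabla f_q\rangle-f_q)$. Then choose $R$ so large that, for every $q$,
$$
|\langle a_q,y\rangle|+c\,\vartheta f_q(y/\vartheta)\le\tfrac14+\tfrac12Y,\qquad\text{and}\qquad1+\langle a,y\rangle+Y\in\Sigma^2 .
$$
The first condition can be met because its left side vanishes at $y=0$ and grows at most like $|y|^d$. The second can be met because $1+s+s^d$ and $|a|^d|y|^d-\langle a,y\rangle^d$ are sums of squares.

Although $R$ may depend on $\varepsilon$, we now have
$$
F_q\asymp1+f_q+Y
$$
with constants depending only on $d$. Let $\sigma_q$ be the multiplier given by Theorem 2.5 for $F_q$ and $f_q+Y\in\mathcal K$. Put
$$
\tau=\prod_q\sigma_q,\qquad f=\frac{Y+\sum_qf_q}{k+2}.
$$
Then $\tau\in1+\Sigma^2$, $\deg\tau\lesssim k\Lambda$, and $\tau F_q\in\Sigma^2$ for every $q$. Also $\tau\le(k+4)^{k\Gamma}$ on $\{f\le1\}$. Lemma 2.7 with $b=f$ gives
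$$
C+f=s_0+s_1\tau(1-f), \tag{10}
$$
where $s_0,s_1\in\Sigma^2$ have degree $O(k\Lambda)$ and **$C$ is independent of $\varepsilon$**.

*Step 4: the dual point.* Write $Q$ and $Q^j$ for $Q_N$ and $Q_N^j$ with a sufficiently large $N\lesssim k\Lambda$. Lemma 3.2 gives $\frac12-Y\in Q$. Therefore
$$
\tau\big(\langle z,\nabla q\rangle-q\big)=\tau F_q+\tau\big(\tfrac12-Y\big)\in Q. \tag{11}
$$
Put $\varepsilon'=(k+2)\varepsilon$. By (9),
$$
p_j-t-\varepsilon'(f-1)=(p_j-L)+\varepsilon\big(1+\langle a,y\rangle+Y\big)+\varepsilon(1-2Y)\in Q^j. \tag{12}
$$
Now set
$$
\varphi=s_1\tau\,z,\qquad\mu=t-\varepsilon'(C+1).
$$

For $i\in I_0$ we have $\langle\varphi,\nabla g_i\rangle=0$. For $i\notin I_0$, (11) gives $\langle\varphi,\nabla g_i\rangle\in Q+s_1\tau g_i$. So (b) holds.

By (10),
$$
\begin{aligned}
p_j-\mu+\langle\varphi,\nabla p_j\rangle={}&s_1\tau\big(\langle z,\nabla p_j\rangle-(p_j-t)\big)\\
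&+(1+s_1\tau)\big(p_j-t-\varepsilon'(f-1)\big)+\varepsilon's_0 .
\end{aligned}
$$
This lies in $Q^j$ by (11) and (12). So (a) holds.

The order is $O(k\Lambda)$ independently of $\varepsilon$, and $\mu>\mu^*-(k+2)(C+1)\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 4 Robust Programs and Sharpness of the Order

Consider the robust program
$$
(RP)\qquad\inf_x\Big\{\max_{v_0\in\mathcal V_0}f_0(x,v_0):\ f_i(x,v_i)\le0\ \text{ for all }v_i\in\mathcal V_i,\ i\in\mathbb N_k\Big\},
$$
where $\mathcal V_i=\operatorname{co}\{v_i^1,\dots,v_i^{s_i}\}$ and each $f_i$ is affine in $v_i$. It is treated in [12] under SOS-convexity and the Slater condition. Neither assumption is needed for equality of values.

**Corollary 4.1 (Polytopic uncertainty).** *Suppose that $(RP)$ is feasible and that each $f_i(\cdot,v_i^j)$ is a convex polynomial of degree at most $d$. Form $(D_N)$ from these polynomials. Then $\inf(RP)=\sup(D_N)$ for every even $N\ge c_d\Lambda\sum_{i=0}^ks_i$.*

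*Proof.* Each maximum over $\mathcal V_i$ is attained at some $v_i^j$. So $(RP)$ is an instance of $(P)$, and Theorem 3.3 applies. ∎

For the lower bound we use a theorem of Grigoriev [10] and Schoenebeck [22]. Fix a positive integer $K$. Choose $Kn$ triples $e\subset\mathbb N_n$ and signs $b_e$, all independently and uniformly. Write $\xi^e=\prod_{i\in e}\xi_i$. Then there is $\alpha'>0$, depending only on $K$, such that the following holds with probability tending to $1$.

* **(F5)** There is a linear functional $\mathcal E$ on polynomials in $\xi$ of degree at most $\alpha'n$ with $\mathcal E(1)=1$. It is nonnegative on squares, and it vanishes on all multiples of $\xi_i^2-1$ and $b_e\xi^e-1$ within that degree.

**Theorem 4.2 (Linear order is necessary).** *There is $\alpha>0$ such that, for all large $n$, some convex quartic $p$ on $\mathbb R^n$ has $\min p=0$, while the duals of $\inf_xp(x)$ satisfy $\sup(D_N)\le-n$ for all even $N\le\alpha n$.*

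*Proof.* With $x_e=(x_i)_{i\in e}$, define
$$
p(x)=K|x|^2+\sum_e\big(|x_e|^2+|x_e|^4-14\,b_ex^e\big).
$$

*The dual value.* Let $p^+$ be the same polynomial with every $b_e$ replaced by $1$. It is coercive, so it has a minimizer $a$, and $p^+(a)\le p^+(1,\dots,1)=-Kn$.

Substitute $x_i=a_i\xi_i$. Modulo multiples of degree at most $4$ of the relations in (F5),
$$
p\equiv p^+(a),\qquad\partial_ip\equiv\xi_i\,\partial_ip^+(a)=0 .
$$
If $N+d\le\alpha'n$, applying $\mathcal E$ to condition (a) gives $\mu\le-Kn$.

Since $p(0)=0$ and $\nabla p(0)=0$, it remains to prove that $p$ is convex with probability tending to $1$, for a suitable fixed $K$.

*Reduction of convexity to an estimate.* Put
$$
\Theta(x,h)=\sum_{e=\{i,j,k\}}b_e(x_ih_jh_k+x_jh_ih_k+x_kh_ih_j),\qquad W=K|h|^2+\sum_e|h_e|^2 .
$$
Then
$$
\tfrac12h^T\nabla^2p(x)h\ge W+2\sum_e|x_e|^2|h_e|^2-14\,\Theta(x,h).
$$
If $|x_i|>4$, then $14|x_ih_jh_k|\le2x_i^2|h_e|^2$, so the middle sum absorbs all such terms. It therefore suffices to show that
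$$
56\,\Theta(x,h)\le W\qquad\text{for }x\in[-1,1]^n,\ |h|=1. \tag{13}
$$

*Two random estimates.* Let $\eta=1/400$, $\beta=\eta^4/(18\mathrm e^3)$ and $K\ge2/\eta^2$. With probability tending to $1$:

1. $|\Theta(x,h)|\le6\sqrt K\,n$ for all $x,h\in[-1,1]^n$;
2. every set $S$ with $|S|\le\beta n$ meets at most $\eta^2K|S|$ of the triples in two or more points.

For the first statement, $\Theta$ is affine in each coordinate, so it suffices to check the $4^n$ vertices. At each vertex, Hoeffding's inequality bounds the failure probability by $2\mathrm e^{-2n}$.

For the second, a random triple meets a set of size $s$ at least twice with probability at most $3(s/n)^2$. The binomial tail bound shows that the failure probability is at most
$$
\sum_{1\le s\le\beta n}\Big(\frac{\mathrm en}{s}\Big)^s\Big(\frac{3\mathrm es}{\eta^2n}\Big)^{\eta^2Ks}\le\sum_{1\le s\le\beta n}\Big(\frac{s}{2\beta n}\Big)^s\longrightarrow0 .
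$$

*Proof of (13).* We separate small and large entries, as in the method of Kahn and Szemerédi [7]. Let $S=\{j:|h_j|>(\beta n)^{-1/2}\}$, so that $|S|\le\beta n$. Obtain $h'$ from $h$ by replacing with $0$ every entry of modulus greater than $B=\eta^{-1}(\beta n)^{-1/2}$. By statement 1,
$$
|\Theta(x,h')|\le\frac{6\sqrt K}{\eta^2\beta}.
$$
The difference $\Theta(x,h)-\Theta(x,h')$ is at most the sum of $|h_jh_k|$ over all triples $e$ and all pairs $\{j,k\}\subset e$ in which, say, $|h_j|>B$.

If $k\notin S$, then $|h_jh_k|\le\eta h_j^2$. These pairs contribute at most $2\eta\sum_e|h_e|^2$.

The remaining pairs form a multigraph on $S$. By statement 2, every nonempty induced subgraph has a vertex of degree at most $6\eta^2K$. Removing such vertices one at a time orients the edges so that all outdegrees are at most $6\eta^2K$. On an edge $j\to k$, use $|h_jh_k|\le h_j^2/(2\eta)+\eta h_k^2/2$. These pairs contribute at most $3\eta K+\eta\sum_e|h_e|^2$.

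Altogether,
$$
\Theta(x,h)\le\frac{6\sqrt K}{\eta^2\beta}+3\eta W .
$$
Since $W\ge K$ and $168\eta<\frac12$, this gives (13) for a sufficiently large constant $K$. Take $\alpha=\alpha'/2$. ∎

## Appendix: The Dual Programs as SDPs

Replace each unknown sum of squares in $(D_N)$ by $v(x)^TGv(x)$, where $G\succeq0$ and $v(x)$ lists the monomials of the appropriate degrees. Comparing coefficients turns (a) and (b) into linear equations in the Gram matrices, in $\mu$ and in the coefficients of $\varphi$. Condition (c) is already a linear matrix inequality. All coefficients of the resulting SDP are affine functions of the coefficients of the $p_j$ and $g_i$. No feasible point, minimizer or bound on a minimizer is needed to write it down.

There are $O((r+m)^2)$ semidefinite blocks, each of order at most $\binom{n+(N+d)/2}{n}$. At the order given by Theorem 3.3, this is at most
$$
\big(c'_d\,(r+m)\,n\big)^n\quad\text{for }d\ge6,\qquad\big(c'_4\,(r+m)\big)^n\quad\text{for }d=4,
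$$
where $c'_d$ depends only on $d$. By Theorem 4.2, an exact member of this family needs blocks of order $2^{\Omega(n)}$ in the worst case.
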